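# The Complexity of Shelflisting with Repeated Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shelf designer must display every product and may display it more than once. We determine how this freedom changes the complexity of profit maximization. If buyers are rational, satisfice, or use successive choice with top cycles of size at most three, then one palindromic shelf is optimal for all preferences and both walking directions. Once top cycles of size four are admitted, the problem is PSPACE-complete and PSPACE-hard to approximate within some constant factor, even with a single entrance and four profit levels. There are also such instances in which every optimal shelf is exponentially long.

*JEL* Classification: C61; D01; D11; D21

## 1 Introduction

Repeated alternatives have entered the study of order effects along several routes. In choice theory, Rubinstein and Salant (2005, 2006) develop a model of choice from lists and consider a variant in which the number of appearances of an alternative matters. In voting, Fischer et al. (2011) apply sequential pairwise elimination to long sequences with repetitions in order to select a strong alternative from one tournament. On the seller's side, El Housni and Udwani (2023) let a product occupy several locations when customers choose from the set of products they have seen.

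We build on the product arrangement problem (PA) of Yang and Dimitrov (2016). There, a designer orders products on a shelf, and each buyer walks along it from the left or from the right and buys one product. The single-entrance version is denoted by SE-PA. Yang and Dimitrov classify both problems for rational choice, satisficing, and successive choice, always taking a shelf to be a permutation. Stores, however, can give a product several *facings*, that is, display it in several places. We ask whether this makes the designer's task easier or harder.

Both happen, and the size of the buyers' top cycles decides which. Suppose that each buyer is rational, satisfices, or uses successive choice with at most three top favorite products. Then it is optimal to list the products by decreasing profit and then again by increasing profit (Theorem 1). The designer needs no knowledge of preferences, and two NP-hard cases of PA disappear.

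With four top favorite products, the problem becomes PSPACE-complete, and it is PSPACE-hard even to approximate the optimal profit within some constant factor (Theorems 2 and 3). Shelf space can then remain valuable far beyond any polynomial length. For some instances with $n$ products and $m$ buyers, every optimal shelf has $2^{\Omega(n+m)}$ facings. Moreover, for each $\gamma<1$ there are instances in which all shelves with fewer than $2^{(n+m)^\gamma}$ facings lose a constant fraction of the profit, the constant depending only on $\gamma$ (Theorem 4). These length bounds need no complexity assumption. Table 1 compares the two models.

| Problem | Rational choice | Satisficing choice | Successive choice, $t=1$ | Successive choice, $t=3$ | Successive choice, $t\ge4$ |
|---|---|---|---|---|---|
| PA | P | NP-hard | P | NP-hard | NP-hard |
| SE-PA | P | P | P | P | NP-hard |
| Either problem, with repetition | P | P | P | P | PSPACE-complete |

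*Table 1: The first two rows are due to Yang and Dimitrov (2016), and the last is proved here. Each successive chooser has at most $t$ top favorite products.*

A successive chooser is a finite automaton, so our negative results are related to the hardness of finding a word accepted by all, or by many, of a given set of automata (Kozen, 1977; Condon et al., 1995). Those results do not apply directly, since a buyer's transitions are dictated by a tournament and all buyers are evaluated by one profit function. We instead make the shelf record a changing circular order subject to constraints on triples. Its static counterpart is the cyclic ordering problem of Galil and Megiddo (1977). The circular order in turn encodes a walk through the satisfying assignments of a formula, an object studied by Gopalan et al. (2009).

Section 2 introduces the model and describes successive choice in the presence of repetition. Section 3 states the problem and solves the easy cases. Section 4 treats top cycles of size four, and Section 5 bounds the length of profitable shelves from below.

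## 2 Shelves, choices, and runs

**Products and shelves**

Let $P$ be a set of $n$ products. A *shelf* is a finite word over $P$ in which every product occurs. (If products could be omitted, the designer would display only the most profitable one.) Each occurrence is a *facing*, and $|L|$ is the number of facings of $L$. For $Q\subseteq P$, the word $L|Q$ results from deleting all products outside $Q$. A *block* is a maximal sequence of consecutive facings of one product.

**Preferences and choice functions**

There are $m$ buyers. Each has a tournament preference $\succ$, that is, a complete and asymmetric relation on $P$. Her *top cycle* is the smallest nonempty set whose members she prefers to all other products, and its members are her *top favorites*. A top cycle never has size two. A *left-biased* buyer reads the shelf from left to right, and a *right-biased* buyer reads it from right to left.

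- *Rational choice* ($f^{RC}$). The preference is linear, and she buys her top product.
- *Satisficing choice* ($f^{SAT}$). She buys the first product she reads that equals, or is preferred to, her threshold product.
- *Successive choice* ($f^{SC}$). She picks up the first product she reads, and exchanges the product she holds whenever she reads one that she prefers to it. She buys what she holds at the end.

A successive chooser picks up the first top favorite she meets and afterwards ignores all products outside her top cycle. Her purchase is therefore a top favorite and depends only on the restriction of the shelf to her top cycle. Notice also that, just after reading $p$, she holds $p$ or a product she prefers to $p$.

**Triples and runs**

A *triple* $\tau=(v,w,u)$ consists of three distinct products in cyclic order. We write $v^+=w$, $w^+=u$, $u^+=v$, and let $p\mapsto p^-$ be the inverse map. A successive chooser has *type* $\tau$ if her top cycle is $\tau$ and $p^+\succ p$ for every $p\in\tau$.

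A word over $\tau$ is a *run* if every change of product, from left to right, leads from some $p$ to $p^+$. The *opening run* of a word is its longest prefix that is a run.

**Lemma 1** *Let the opening run of $L|\tau$ have $k\ge1$ blocks. A right-biased buyer of type $\tau$ buys the product of the first block if $k$ is odd, and that of the second block if $k$ is even.*

**Proof.** Let $p$ be the product of block $k$. If this is the last block of $L|\tau$, then $p$ is the first top favorite she reads. Otherwise block $k+1$ consists of $p^-$, and after reading it she holds $p^-$ or $p$. In both cases she holds $p$ after block $k$. She then rejects block $k-1$, which consists of $p^-$, and accepts block $k-2$, which consists of $p^+$. Continuing in this way, she accepts exactly the blocks $k-2,k-4,\dots$ ∎

## 3 Problem formulation and palindromic shelves

For $X\in\{RC,SAT,SC\}$ we consider the following problem.

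**Product Arrangement with Repetition** (RPA-$f^X$)

> **Input** A set $P$ of products, a profit function $\mu:P\to\mathbb Q_{>0}$, a set of buyers with their preferences and directions (and thresholds if $X=SAT$), and a rational number $R$.
>
> **Question** Does some shelf yield total profit at least $R$ when all buyers use $f^X$?

In SE-RPA-$f^X$, all buyers have the same direction. Since shelves can be reversed, it does not matter which one.

Call a product *eligible* for a satisficer if it meets her threshold, and eligible for any other buyer if it is a top favorite. Buyers purchase only eligible products. A buyer is *served* if she purchases a most profitable eligible product. The *ideal profit* $R^*$ is the total profit that would result if every buyer were served. No shelf earns more.

**Theorem 1** *Let $\mu(p_1)\ge\dots\ge\mu(p_n)$. The shelf*
$$V=p_1p_2\cdots p_{n-1}\,p_n\,p_{n-1}\cdots p_2p_1$$
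*serves every rational buyer, every satisficer, and every successive chooser with at most three top favorites, in either direction. Hence it is optimal for any population of such buyers, and the corresponding cases of RPA and SE-RPA are solvable in polynomial time.*

**Proof.** As $V$ is a palindrome, it suffices to consider right-biased buyers. A buyer with only one eligible product is always served. A satisficer first meets the products in the order $p_1,\dots,p_n$, so she is served too.

Consider a buyer of type $\tau$, and let $x,y,z$ be the members of $\tau$ by increasing index. The blocks of $V|\tau$ are $x,y,z,y,x$. If $y=x^-$, the opening run has one block. If $y=x^+$, then $z=y^+$ and $y=z^-$, so it has three blocks. By Lemma 1, she buys $x$ in both cases.

Thus $V$ earns $R^*$, and the answer is YES exactly when $R^*\ge R$. ∎

## 4 Larger top cycles and reconfiguration

We begin with upper bounds that hold for top cycles of any size.

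**Theorem 2** *RPA-$f^{SC}$ belongs to PSPACE. If every buyer has at most $t$ top favorites, then some optimal shelf has fewer than $(n+1)(t+1)^m$ facings.*

**Proof.** Consider the gaps between facings, including the two ends of the shelf. The *state* of a buyer at a gap is the top favorite she holds when passing it, or $\bot$ if she has not met one yet. Label each gap with the states of all buyers and the set of products to its left.

If two gaps have the same label, then deleting the facings between them leaves a shelf and changes no purchase. The sets in the labels form a chain, so a shelf has at most $(n+1)(t+1)^m$ distinct labels. This proves the bound.

A nondeterministic algorithm can guess the facings and labels from left to right, storing only the first label and the current one. It checks that consecutive labels are consistent with the facing between them, that each buyer has state $\bot$ at her entrance, and that all products occur. The two end labels determine the profit. Membership in PSPACE follows from Savitch (1970). ∎

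Our lower bounds use only one kind of buyer with four top favorites. Let $\tau$ be a triple, $z\in\tau$, and $g\notin\tau$. A buyer of *type* $[\tau,g,z]$ has top cycle $\tau\cup\{g\}$. She has $p^+\succ p$ for every $p\in\tau$, and
$$g\succ z,\qquad z^+\succ g,\qquad z^-\succ g .$$

**Lemma 2** *Consider a buyer of type $[\tau,g,z]$, and disregard products outside her top cycle.*

*(a) If $g$ is identified with $z^+$, both on the shelf and in her hands, she behaves as a buyer of type $\tau$.*

*(b) Whatever she held before, she holds $p$ after reading $p^-$ and then $p$, for every $p\in\tau$. Likewise, she holds $z^-$ after reading $g$ and then $z^-$.*

**Proof.** Part (a) holds because $g$ and $z^+$ compare in the same way with $z$ and with $z^-$.

For (b), after reading $p^-$ she holds $p^-$, $p$, or $g$, the last only if $p=z^+$. Each of these equals $p$ or is exchanged for $p$. After reading $g$ she holds $g$, $z^+$, or $z^-$. Each of these equals $z^-$ or is exchanged for $z^-$. ∎

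We reduce from the following problem. A *flip* changes the value of one variable.

**3-SAT Reconfiguration**

> **Input** A formula $\varphi$ with variables $\xi_1,\dots,\xi_N$ and $M$ clauses, and two satisfying assignments $\alpha$ and $\beta$. Each clause has at most three literals, on distinct variables. Clauses may be repeated, and every variable occurs.
>
> **Question** Are $\alpha$ and $\beta$ *connected*, that is, can $\alpha$ be turned into $\beta$ by flips that keep $\varphi$ satisfied?

The next lemma is the main step. Its second part also covers shelves that fail to serve some buyers.

**Lemma 3** *From $(\varphi,\alpha,\beta)$ one can construct in polynomial time a single-entrance instance of successive choice with at most four top favorites per buyer, profits in $\{1,2,3,4\}$, $n\le8M+7$, $m\le50M$, and $R^*\le200M$, such that the following hold.*

*(i) If $\alpha$ and $\beta$ are connected, then some shelf earns $R^*$.*

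*(ii) Let $0<d\le M$. If a shelf $L$ earns more than $R^*-d$, then one can delete fewer than $d$ clauses of $\varphi$ so that $\alpha$ and $\beta$ are connected by at most $|L|+N$ flips.*

**Proof.** We first add a *flag* variable $\xi_0$. For every clause $C$, choose a literal $\lambda_C$ of $C$ that is true under $\beta$, and add the clause $C'=\neg\xi_0\vee\lambda_C$. Call the resulting formula $\varphi^*$. It is satisfied by $\alpha^*$, which extends $\alpha$ with a false flag, and by $\beta^*$, which extends $\beta$ with a true flag.

*Products.* There are two special products $s$ and $q$. The *ordinary* products are $o,e,e'$, two products $x_i,y_i$ for each $0\le i\le N$, and one product $c_D$ for each clause $D$ of $\varphi^*$. We put
$$\mu(s)=4,\qquad\mu(x_0)=3,\qquad\mu(o)=2,$$
and give all other products profit $1$.

For a literal $\lambda$, let $(\ell(\lambda),r(\lambda))$ be $(x_i,y_i)$ if $\lambda=\xi_i$, and $(y_i,x_i)$ if $\lambda=\neg\xi_i$. A satisfying assignment $\sigma$ of $\varphi^*$ is represented by the *round*
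$$\rho(\sigma)=o\,Z_0Z_1\cdots Z_N\,e\,e'.$$
To form the *zone* $Z_i$, take the literal $\lambda$ of $\xi_i$ that is true under $\sigma$. Write $\ell(\lambda)$, then all $c_D$ with $\lambda\in D$ in some fixed order, and then $r(\lambda)$.

Let $\pi$ arise from $\rho(\alpha^*)$ by keeping only the first facing of each product. It is a permutation of the ordinary products, and we call it a round as well.

*Triples.* The *frame triples* are
$$(o,x_0,e),\qquad(o,y_0,e),\qquad(o,e,e').$$
Let $D=\lambda_1\vee\dots\vee\lambda_k$ be a clause of $\varphi^*$, written by increasing index of its variables, and put $\ell_j=\ell(\lambda_j)$ and $r_j=r(\lambda_j)$. The triples of $D$ are

- (T1) $(o,\ell_j,e)$ and $(o,r_j,e)$ for $1\le j\le k$;
- (T2) $(o,\ell_1,r_k)$ and $(\ell_1,c_D,r_k)$;
- (T3) $(r_j,\ell_{j+1},c_D)$ for $1\le j<k$.

**Claim** *Take a sequence of rounds such that, for every clause $D$, any two consecutive rounds display $c_D$ in a zone with the same index. Then the restriction of their concatenation to any of our triples is a run.*

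**Proof of the Claim.** For a frame triple or a triple in (T1) or (T2), every round restricts to three blocks in the displayed order. For a triple in (T3), a round restricts to $c_D^{\,a}\,r_j\,\ell_{j+1}\,c_D^{\,b}$. Here $a$ counts the facings of $c_D$ in the zones of $\lambda_1,\dots,\lambda_j$, and $b$ counts the others. By hypothesis, either $b>0$ in this round or $a>0$ in the next. So a block of $c_D$ separates $\ell_{j+1}$ from the next $r_j$, which proves the claim.

In particular, the order of each triple in $\pi$ agrees with its cyclic order. From now on, we write each triple as $\tau=(v,w,u)$ in the order in which it appears in $\pi$.

*Buyers.* All buyers are right-biased, and their preferences among products outside their top cycles are arbitrary.

- Every triple $\tau=(v,w,u)$ has two *monitors*, of types $[\tau,s,v]$ and $[\tau,s,w]$. If a triple arises several times, each occurrence has its own monitors.
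- Every frame triple $\tau$ has three *guards*, of types $[\tau,q,z]$ for $z\in\tau$.
- There is a *lock buyer* of type $(s,o,q)$.

The six monitors of frame triples, the nine guards, and the lock buyer are each present in $M$ identical copies. We call them the *frame buyers*. The at most $34$ monitors of the triples of $C$ and $C'$ form the *group of $C$*. The stated bounds on $n$, $m$, and $R^*$ follow, using $N\le3M$.

A monitor or lock buyer is served exactly when she buys $s$. A guard of $(o,x_0,e)$ must buy $x_0$, and every other guard must buy $o$. Each unserved buyer costs at least $1$ relative to $R^*$.

Informally, the monitors keep the circular order legal until $s$ reappears. The lock buyer prevents this until $q$ has appeared, and the guards admit $q$ only when the flag is true.

**Part (i).** If $\alpha$ and $\beta$ are connected, then $\alpha^*$ and $\beta^*$ are connected in $\varphi^*$, by flipping the flag last. Follow such a walk from $\alpha^*$ to $\beta^*$ and back. Write down the rounds of its assignments, and add one or two copies of $\pi$ at each end. We choose these copies so that a round $\rho(\beta^*)$ has an odd position $a$ and the total number $T$ of rounds is odd. In round $a$, insert $q$ between $x_0$ and $y_0$. Call the resulting word $X$.

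Let $\tilde\pi$ be $\pi$ with $s$ inserted after every facing. We show that
$$L=s\,X\,s\,\tilde\pi\,o\,x_0$$
serves all buyers.

Two satisfying assignments that differ by one flip share a true literal in every clause, so the Claim applies. For each triple $\tau=(v,w,u)$, the word $X|\tau$ is thus a run that begins and ends with $vwu$. At least two members of $\tau$ occur exactly once per round, always in the same order. Hence this run has $3T$ blocks.

*Monitors.* Apply Lemmas 1 and 2(a) to $L$ without its first facing.

- For type $[\tau,s,v]$, the product $s$ is identified with $w$. The $s$ after $X$ ends the opening run, which therefore has $3T$ blocks. This number is odd, so she holds $v$.
- For type $[\tau,s,w]$, the product $s$ is identified with $u$. The opening run extends to the facing of $v$ in $\tilde\pi$ and is ended by the next $s$. It has $3T+1$ blocks, so she holds $w$.

Each monitor then reads the first facing of $L$ and exchanges her product for $s$.

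*Lock buyer.* The blocks of $L|\{s,o,q\}$ begin with $s,o,q,o$. The opening run has three blocks, so she buys $s$.

*Guards.* For a frame triple $\tau$, the word $L|\tau$ is a run. Its numbers of blocks are as follows.

| $\tau$ | Blocks to the left of $q$ | Blocks in all | Parity of both |
|---|---|---|---|
| $(o,x_0,e)$ | $3a-1$ | $3(T+1)+2$ | even |
| $(o,y_0,e)$ and $(o,e,e')$ | $3a-2$ | $3(T+1)+1$ | odd |

The only facing of $q$ lies between a block of some $p\in\tau$ and a block of $p^+$. If a guard identifies $q$ with $p$ or $p^+$, it joins a neighboring block, and the opening run is the whole word. If she identifies it with $p^-$, the opening run ends just before it. In either case Lemma 1 gives the required product, $x_0$ or $o$, up to the identification.

If $q$ is identified with the required product, then she prefers that product to $q$ and reads it after $q$, so she does not buy $q$. Hence every guard is served.

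**Part (ii).** Fewer than $d\le M$ buyers are unserved. Identical buyers make identical purchases, so all frame buyers are served. Call a clause $C$ of $\varphi$ *intact* if its whole group is served. Fewer than $d$ clauses are not intact, and these are the ones we delete.

The *intact triples* are the frame triples and the triples of $C$ and $C'$ for intact $C$. Remove from $L$ every ordinary product that lies in no intact triple. This changes no purchase of a frame buyer or of a monitor in an intact group. We proceed in five steps.

*Step 1: $L$ begins with $s$.* If a right-biased buyer buys $p$, she holds it from its leftmost facing onward. So nothing she prefers to $p$ stands to the left of that facing.

Every member of an intact triple is preferred to $s$ by one of its two monitors. Thus no ordinary product precedes the first $s$. The guard of type $[(o,e,e'),q,o]$ buys $o$ and prefers $q$ to $o$, so no $q$ precedes the first $o$. This proves Step 1.

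Let $W$ be the part of $L$ after its first block and before the next facing of $s$, or up to the end if there is none.

*Step 2: for each intact $\tau=(v,w,u)$, the word $W|\tau$ is empty or is a run beginning with $v$.* After $W$, the monitors read only $s$. So at that moment the monitor $[\tau,s,v]$ holds $v$ or $s$, and the monitor $[\tau,s,w]$ holds $w$ or $s$.

If $W|\tau$ began with $w$, the first monitor would hold $w$ or $u$. If it began with $u$, the second would hold $u$ or $v$. Both are impossible.

If $W|\tau$ were not a run, it would contain some $p$ with $p^-$ immediately to its right. By Lemma 2(b), both monitors would hold $p$ after reading these two facings. They agree on $\tau$, and $W$ contains no $s$, so they would finish $W$ holding the same member of $\tau$. This is impossible too.

*Step 3: $W$ begins with $o$ and contains $q$.* By Step 1, $W$ does not begin with $q$. Each remaining ordinary product other than $o$ is the second or third member of some intact triple, namely a frame triple or one in (T1) or (T2). By Step 2, $W$ therefore begins with $o$.

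The lock buyer's opening run thus starts with blocks of $s$ and $o$. By Lemma 1 it has an odd number of blocks, so a block of $q$ comes next. Hence $q$ occurs in $W$.

Let $U$ be the part of $W$ before its first $q$.

*Step 4: after the last $o$ in $U$ there is a facing of $x_0$ but none of $y_0$.* Let $\tau$ be a frame triple, and let $p$ be the last product of the nonempty run $U|\tau$. The guard $[\tau,q,p^+]$ reads the leftmost $q$ and then $p$. By Lemma 2(b) she now holds $p$, and so she ends with the product that a buyer of type $\tau$ chooses from $U|\tau$. By Lemma 1, the number of blocks of $U|\tau$ is therefore even for $(o,x_0,e)$, and odd for $(o,y_0,e)$ and $(o,e,e')$.

In each of these three runs, distinct blocks of $o$ are separated by $e$. So each has the same number $b$ of blocks of $o$ as $U|\{o,e\}$. If $U|\{o,e\}$ ended with $e$, the first two runs would both have $3b$ blocks, contradicting their different parities. So it ends with $o$.

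The third run then has $3b-2$ blocks, whence $b$ is odd. Each of the first two runs has $3b-2$ or $3b-1$ blocks. By parity, the first has $3b-1$ and ends with $x_0$, while the second has $3b-2$ and ends with $o$.

*Step 5: reading off the flips.* For each prefix $U'$ of $U$, order the ordinary products by their last facings in $\pi U'$, and close this order into a circle. For an intact triple $\tau$, Step 2 shows that $(\pi U')|\tau$ is a run with at least three blocks. Hence $\tau$ appears on the circle in its prescribed cyclic order.

We define an assignment from this circle. For the flag and each variable of an intact clause, let $\xi_i$ be true if $o,x_i,y_i$ appear in this cyclic order, and false otherwise. All other variables keep their values under $\alpha$. The empty prefix gives $\alpha^*$.

This assignment satisfies each $D\in\{C,C'\}$ with $C$ intact. To see this, cut the circle at $o$ and denote the resulting linear order by $<$. The literal $\lambda_j$ of $D$ is true exactly when $\ell_j<r_j$. By (T2),
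$$\ell_1<c_D<r_k .$$
Suppose that all literals are false. Then $\ell_j<c_D$ implies $r_j<c_D$. For $j<k$, the latter implies $\ell_{j+1}<c_D$ by (T3). Induction gives $r_k<c_D$, a contradiction.

Extending $U'$ by one facing moves only that product on the circle. Moving $x_i$ or $y_i$ can change only $\xi_i$. Moving $o$ changes no variable: by (T1) and the frame triples, $\xi_i$ is true exactly when $x_i,y_i,e$ appear in this cyclic order. Moving any other product changes no variable either. So each extension causes at most one flip.

By Step 4, the flag is true for $U'=U$. The clause $C'$ then forces $\lambda_C$ to be true for every intact $C$. Now discard the flag, and flip one by one the variables that still differ from $\beta$. Each such $\lambda_C$ stays true, since it is true under $\beta$. We have passed from $\alpha$ to $\beta$ in at most $|L|+N$ flips, keeping all intact clauses satisfied. ∎

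Gopalan et al. (2009) proved that 3-SAT Reconfiguration is PSPACE-complete. We use the following stronger result, which follows from Hirahara and Ohsaka (2024), or Karthik and Manurangsi (2023), together with the reductions of Ohsaka (2023).

> There is a constant $\delta\in(0,1)$ for which it is PSPACE-hard to distinguish two cases: $\alpha$ and $\beta$ are connected, or every sequence of flips from $\alpha$ to $\beta$ visits an assignment that violates more than $\delta M$ clauses.

**Theorem 3** *There is a constant $\varepsilon>0$ such that, under successive choice, it is PSPACE-hard to distinguish instances with optimal profit $R^*$ from instances with optimal profit at most $(1-\varepsilon)R^*$. This holds with a single entrance, at most four top favorites per buyer, and profits in $\{1,2,3,4\}$. In particular, RPA-$f^{SC}$ and SE-RPA-$f^{SC}$ are PSPACE-complete for every bound $t\ge4$ on the number of top favorites.*

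**Proof.** Apply Lemma 3 and put $\varepsilon=\delta/200$. In the first case above, the optimal profit is $R^*$. If some shelf earns more than $(1-\varepsilon)R^*\ge R^*-\delta M$, then part (ii) gives a sequence of flips along which fewer than $\delta M$ clauses are ever violated. This excludes the second case. Membership in PSPACE was shown in Theorem 2. ∎

## 5 Profit and shelf length

Lemma 3 also converts long sequences of flips into long shelves. Formulas requiring exponentially many flips are known (Gopalan et al., 2009). To cover nearly optimal shelves, we need formulas that still require very many flips after a constant fraction of their clauses is deleted. We obtain them by placing a doubling gadget, in the spirit of the Chinese rings puzzle, on every arc of the following graphs of Schnitger (1983).

> For every $\gamma'\in(0,1)$ there are constants $c,\Delta>0$ and, for infinitely many $h$, an acyclic digraph with $h$ vertices and at most $\Delta h$ arcs such that deleting fewer than $ch$ arcs always leaves a directed path with at least $h^{\gamma'}$ vertices.

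**Theorem 4** *Consider single-entrance instances of successive choice with at most four top favorites per buyer and profits in $\{1,2,3,4\}$.*

*(a) There is an infinite family of such instances in which every optimal shelf has $2^{\Omega(n+m)}$ facings.*

*(b) For every $\gamma\in(0,1)$ there are $\varepsilon>0$ and an infinite family of such instances in which every shelf earning more than $1-\varepsilon$ times the optimal profit has at least $2^{(n+m)^\gamma}$ facings.*

**Proof.** Let $H$ be an acyclic digraph with $h$ vertices. Discard isolated vertices, and number the others so that every arc $(j,i)$ has $j<i$. Give each vertex $i$ six variables $\eta_{i,1},\dots,\eta_{i,6}$.

For each arc $(j,i)$, create $13$ clauses. Ten of them are
$$\eta_{i,k+1}\to\eta_{i,k}\quad\text{and}\quad\eta_{j,k+1}\to\eta_{j,k}\qquad(1\le k\le5),$$
and the other three are
$$(\eta_{i,1}\wedge\neg\eta_{i,2})\to\eta_{j,6},\qquad(\eta_{i,3}\wedge\neg\eta_{i,4})\to\neg\eta_{j,1},\qquad(\eta_{i,5}\wedge\neg\eta_{i,6})\to\eta_{j,6}.$$
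Call the number of true variables of a vertex its *level*. The first ten clauses say that the true variables of each endpoint form an initial segment. The other three then say that $j$ is at level $6$ whenever $i$ is at level $1$ or $5$, and at level $0$ whenever $i$ is at level $3$.

Let $\alpha$ put all vertices at level $0$, and let $\beta$ put them all at level $6$. Both are satisfying assignments.

We show by induction on $i$ that vertices $1,\dots,i$ can all be raised from level $0$ to level $6$ while the later vertices rest at even levels. Reversing the flips lowers them again. The case $i=0$ is empty. For the inductive step, proceed as follows.

1. Raise $1,\dots,i-1$, and move $i$ from level $0$ to level $2$.
2. Lower $1,\dots,i-1$, and move $i$ to level $4$.
3. Raise $1,\dots,i-1$, and move $i$ to level $6$.

All clauses remain satisfied. Thus $\alpha$ and $\beta$ are connected, and the instance given by Lemma 3 has optimal profit $R^*$.

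Now take any sequence of flips from $\alpha$ to $\beta$. A *crossing* of a vertex is a time interval during which it moves from one of the levels $0$ and $6$ to the other. Suppose that the clauses of the arc $(j,i)$ hold throughout. During a crossing, $i$ visits the levels $1,3,5$ in this or the opposite order, and at these times $j$ is at levels $6,0,6$. So each crossing of $i$ contains two crossings of $j$ that share no flip.

Consequently, if all clauses along a directed path with $k$ vertices hold throughout, then its first vertex makes $2^{k-1}$ crossings, no two of which share a flip. The sequence then has at least $2^k$ flips.

For (a), let $H$ be a directed path. Lemma 3(ii) with $d=1$ deletes no clause, so every optimal shelf has at least $2^h-6h$ facings. Since $n+m=O(h)$, the statement follows.

For (b), choose $\gamma'\in(\gamma,1)$ and let $H$ be one of Schnitger's graphs with $h$ large. It has at least $ch$ arcs, since deleting all arcs leaves no long path. Hence $ch\le M\le13\Delta h$ and $R^*\le2600\Delta h$. Put $\varepsilon=c/(2600\Delta)$.

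A shelf $L$ that earns more than $(1-\varepsilon)R^*$ earns more than $R^*-ch$. The clauses deleted in Lemma 3(ii) then belong to fewer than $ch$ arcs, so some directed path with at least $h^{\gamma'}$ vertices keeps all its clauses. Therefore
$$|L|\ge2^{h^{\gamma'}}-6h .$$
As $n+m=O(h)$, this exceeds $2^{(n+m)^\gamma}$ for large $h$. ∎

By Theorem 2, every instance with at most four top favorites per buyer has an optimal shelf with fewer than $(n+1)5^m$ facings. The exponent in Theorem 4(a) is thus best possible up to a constant factor.

## References

Condon, A., Feigenbaum, J., Lund, C., Shor, P., 1995. Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. *Chicago Journal of Theoretical Computer Science*, Article 4.

El Housni, O., Udwani, R., 2023. When location shapes choice: Placement optimization of substitutable products. arXiv:2310.08568.

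Fischer, F., Procaccia, A.D., Samorodnitsky, A., 2011. A new perspective on implementation by voting trees. *Random Structures & Algorithms* 39, 59–82.

Galil, Z., Megiddo, N., 1977. Cyclic ordering is NP-complete. *Theoretical Computer Science* 5, 179–182.

Gopalan, P., Kolaitis, P.G., Maneva, E., Papadimitriou, C.H., 2009. The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM Journal on Computing* 38, 2330–2355.

Hirahara, S., Ohsaka, N., 2024. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. *Proceedings of STOC 2024*. arXiv:2401.00474.

Karthik C. S., Manurangsi, P., 2023. On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results. arXiv:2312.17140.

Kozen, D., 1977. Lower bounds for natural proof systems. *Proceedings of FOCS 1977*, 254–266.

Ohsaka, N., 2023. Gap preserving reductions between reconfiguration problems. *Proceedings of STACS 2023*.

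Rubinstein, A., Salant, Y., 2005. Choice from lists. SIEPR working paper.

Rubinstein, A., Salant, Y., 2006. A model of choice from lists. *Theoretical Economics* 1, 3–17.

Savitch, W.J., 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4, 177–192.

Schnitger, G., 1983. On depth-reduction and grates. *Proceedings of FOCS 1983*, 323–328.

Yang, Y., Dimitrov, D., 2016. The complexity of shelflisting. arXiv:1611.03995.
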